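# Horizon-free Error Bounds for Identifying Time-varying Costs in Uniformly Conditioned Linear Quadratic Gaussian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of time-varying costs from demonstrations of a feedback Nash equilibrium in a linear quadratic Gaussian game of horizon $T$. The dynamics are known, the states are exciting and observed exactly, and the inputs are observed with sub-Gaussian noise. Ren and Kamgarpour bounded the error at stage $t$ by $\mathcal O(\epsilon)$ with probability $(1-\delta)^{T-t+1}$, assuming an invertible closed loop and an unchanged active set. We give a convex algorithm that needs neither assumption. With the same order of sample size, its error is at most $L\epsilon$ with probability $1-\delta$, measured, as in their work, against its output on the exact policy. The constant $L$ is explicit and depends only on tuning parameters, not on $T$. The output on the exact policy reproduces the equilibrium if the true costs are convex and admissible and these parameters bound the system, the value functions and a one-stage condition number. The sample size is optimal in the accuracy, the confidence and this condition number. Under definiteness constraints, every exact backward recursion needs exponentially many samples in $T$ in the worst case.

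**Index Terms:** Dynamic games; Inverse optimal control; Sample complexity.

## I. Introduction

A robot that shares its workspace with other agents must anticipate how they respond to it. Feedback Nash equilibria of dynamic games [1] model these responses, but the costs that define the game have to be learned from recorded behavior. Since priorities change during an interaction, the costs may differ from stage to stage, and the number of unknowns grows with the horizon.

For a single agent, the inverse problem goes back to Kalman [2]. Statistically consistent estimators are available for finite-horizon linear quadratic control with constant weights [3], [4]. Non-asymptotic perturbation bounds for constant weights were recently obtained in continuous time [5].

For several agents, the costs that generate a stationary equilibrium of a linear quadratic differential game are described in [6], [7]. Minimax rates for estimating the feasible payoffs are known for bimatrix games [8].

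The closest work is that of Ren and Kamgarpour [9]. They identify time-varying costs in a finite-horizon linear quadratic Gaussian (LQG) game by solving one constrained least-squares problem per stage, backward in time. Let $\theta_t^i$ and $\widehat\theta_t^i$ be the outputs on the exact and the estimated policy. With $\mathcal O(\epsilon^{-2}\log(1/\delta))$ demonstrations, [9, Theorem 1] states that
$$
\mathbb P\big(\|\widehat\theta_t^i-\theta_t^i\|=\mathcal O(\epsilon)\big)\ge(1-\delta)^{T-t+1}.
$$
This result requires an invertible closed loop and an active set that is unaffected by the estimation error. Its proof also requires the rank of each stage problem to be unaffected. The hidden constant is compounded over $T-t+1$ stages and is not quantified. The sequel [10] uses this theorem under the same active-set condition, and converts cost errors into policy errors with a factor exponential in $T^2$.

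It has remained open whether these assumptions and this dependence on the horizon are inherent in the problem. Our contributions are as follows.

- We give an algorithm whose error at each stage is at most $L\epsilon$ with probability $1-\delta$, with no invertibility, active-set or rank assumption (Theorem 1). Its target reproduces the equilibrium on a class of games defined by bounds on the system, the value functions and the one-stage conditioning. On this class, with uniformly exciting states, neither $L$ nor the sample size depends on $T$.
- When the open-loop matrices also have bounded inverses, we construct from $\mathcal O(\log T)$ demonstrations a game whose unique feedback Nash equilibrium is close to the demonstrated one at every stage (Corollary 1).
- We prove a lower bound that matches our sample size in the accuracy, the confidence, the conditioning and the number of stages to be identified (Theorem 2).
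- We show that the algorithm has to change (Theorem 3). Under the entrywise constraints of [9], no backward recursion always reproduces the policy. Under definiteness constraints, any that does needs exponentially many samples in the worst case.

We use several established ideas. The stationarity equations are those of [1], [9]. Parametrizing feasible costs by value functions is standard in inverse reinforcement learning [11]. Exponential decay of sensitivity is known for banded linear systems [12], and for graph-structured programs under second-order and constraint qualification conditions [13]. We obtain it through exponential weights, in the manner of Combes and Thomas [14]. The Fourier estimate in Appendix B is a classical tool for matrix functions [15], and the lower bounds use the usual reduction to testing [16].

*Notations:* We write $[T]=\{1,\dots,T\}$ and $\bar x=(x^\top,1)^\top$. The coordinate vectors are $e_j$, and $\mathbf 1$ is the vector of ones. For matrices and linear maps, $\|\cdot\|$ is the operator norm. Cost parameters, value parameters and their images under linear maps are treated as vectors, with the Euclidean norm of all their entries. The positive part of a symmetric matrix $X$ is $X_+$.

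## II. Problem Formulation

Consider $N$ players with dynamics and costs
$$
\begin{aligned}
x_t&=A_tx_{t-1}+\sum_{j=1}^NB_t^ju_t^j+\omega_t,\qquad t\in[T],\\
\mathcal J^i&=\mathbb E\sum_{t=1}^T\big(x_t^\top Q_t^ix_t+2\,l_t^{i\top}x_t+u_t^{i\top}R_t^iu_t^i\big).
\end{aligned}\tag{1}
$$
Here $x_t\in\mathbb R^{n_x}$ and $u_t^i\in\mathbb R^{n_u}$. The vectors $x_0,\omega_1,\dots,\omega_T$ are independent and Gaussian, and the $\omega_t$ are centered. The matrices $A_t$ and $B_t=[B_t^1\ \cdots\ B_t^N]$ are known. This is the model of [9], with the index of the inputs and dynamics shifted by one and a factor of two in the linear term.

The stage cost $\theta_t^i=(Q_t^i,l_t^i,R_t^i)$ belongs to the space $\mathcal E$ of triples with $Q$ symmetric and $R$ diagonal. An affine policy is written $u_t^i=-\pi_t^i\bar x_{t-1}$, where $\pi_t^i=[K_t^i\ \ \alpha_t^i]$. Stacking the players gives $\pi_t=[K_t\ \ \alpha_t]$.

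**Definition 1.** The cost $\theta^i=(\theta_t^i)_{t\in[T]}$ is *consistent* with a joint feedback policy if, with the other players' policies fixed, the policy of player $i$ minimizes its remaining cost from every stage and state. The policy is a *feedback Nash equilibrium* if this holds for all players.

To exclude trivial costs, fix $\tau>0$ and let $\mathcal C\subset\mathcal E$ be one of the sets
$$
\begin{aligned}
\mathcal C_{\rm ent}&=\{\text{all entries of }Q\text{ and }l\text{, and all diagonal entries of }R\text{, are}\ge\tau\},\\
\mathcal C_{\rm def}&=\{Q\succeq\tau I,\ R\succeq\tau I\},\qquad \mathcal C_{\rm inp}=\{R\succeq\tau I\}.
\end{aligned}
$$
The first imposes the inequalities used in [9]. A cost is *admissible* if each of its stages lies in $\mathcal C$. Let $\mathcal D=\mathcal C\times\{H\in\mathbb R^{n_u\times n_u}:H=H^\top\succeq\tau I\}$, regarded as a subset of the product of $\mathcal E$ with the symmetric matrices. In all three cases, $\mathcal D$ is closed and convex, and
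$$
\operatorname{dist}(v,2\mathcal D)\le\tau\ \Longrightarrow\ v\in\mathcal D.\tag{2}
$$

**Problem 1.** From an affine feedback Nash equilibrium $\pi^*$, compute admissible costs that are consistent with $\pi^*$.

### A. Cost identification in value coordinates

Fix a player $i$ and an affine policy $\pi$. We omit the player index where possible. Put
$$
F_t=A_t-B_tK_t,\qquad \bar F_t=\begin{bmatrix}F_t&-B_t\alpha_t\\0&1\end{bmatrix}.
$$
For $z=(P,\zeta,R)\in\mathcal E$, define the linear maps
$$
\begin{aligned}
M_tz&=B_t^{i\top}[P\ \ \zeta]\bar F_t-R\pi_t^i,\qquad H_tz=R+B_t^{i\top}PB_t^i,\\
S_tz&=(P',\zeta',0),\quad\text{where }[P'\ \ \zeta']=F_t^\top[P\ \ \zeta]\bar F_t+K_t^{i\top}R\pi_t^i.
\end{aligned}\tag{3}
$$
The *value parameters* $z_t=(P_t,\zeta_t,R_t)$ of a cost $\theta$ under $\pi$ are determined by
$$
\theta_t=z_t-S_{t+1}z_{t+1}.\tag{4}
$$
Terms with index $T+1$ are zero throughout.

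**Proposition 1.** *If $\theta$ is consistent with $\pi$, then $M_tz_t=0$ for all $t$. Conversely, if $M_tz_t=0$ and $H_tz_t\succ0$ for all $t$, then $\theta$ is consistent with $\pi$.*

This restates the coupled Riccati equations, and Appendix A gives a short proof. In these coordinates, each stationarity equation involves one stage and each admissibility constraint involves two adjacent stages.

**Definition 2.** A game with costs $\theta^*$ and affine feedback Nash equilibrium $\pi^*$ belongs to $\mathcal G(\beta,p,\gamma)$ if, for all $t$ and $i$:

1. $\|A_t\|,\|B_t\|,\|\pi_t^*\|\le\beta$;
2. $\theta_t^{i*}\in\mathcal C$, $Q_t^{i*}\succeq0$, and the value parameters satisfy $\|z_t^{i*}\|\le p$;
3. every *nonzero* singular value of $M_t^i$, formed at $\pi^*$, is at least $\gamma$.

No rank is prescribed. After scaling its costs, every game with $Q_t^{i*}\succeq0$, $R_t^{i*}\succ0$ and an affine equilibrium belongs to such a class for $\mathcal C_{\rm inp}$. The same holds for $\mathcal C_{\rm def}$ if all $Q_t^{i*}\succ0$.

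The bound $p$ is independent of $T$ if the data of the game are uniformly bounded and the closed-loop transition matrices decay geometrically, as one sees by unrolling (4). The number $\gamma$ concerns one stage at a time. For example, if $n_u=1$, then applying $\|vw^\top+wv^\top\|_F\ge\sqrt2\|v\|\|w\|$ to the adjoint of $M_t$ gives
$$
\sigma_{\min}(M_t^\top)\ge\|B_t^i\|\,\sigma_{\min}(\bar F_t)/\sqrt2.\tag{5}
$$

### B. Cost identification algorithm

Choose tuning parameters
$$
\beta\ge\max_t\{1,\|A_t\|,\|B_t\|\},\qquad p\ge\operatorname{dist}(0,\mathcal C),\qquad 0<\gamma\le1,\tag{6}
$$
and set
$$
b=5\beta^4,\qquad\kappa=7bp/\tau,\qquad\mu=b/\kappa^2,\qquad L=140\,\tau\beta^2\kappa^6/\gamma.
$$

The null space of $M_t$ can lose dimensions under a small perturbation of the policy. We therefore replace its orthogonal projector by
$$
\Pi_t=\big((I-\gamma^{-2}M_t^\top M_t)_+\big)^2.\tag{7}
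$$
This map has norm at most one. It equals the projector onto $\ker M_t$ under condition 3 of Definition 2. For $y\in\mathcal E^T$, let
$$
(\mathcal Ly)_t=\big(\Pi_ty_t-S_{t+1}\Pi_{t+1}y_{t+1},\ H_t\Pi_ty_t\big).\tag{8}
$$
The two components are the stage cost and the input curvature associated with the value parameters $\Pi_ty_t$. We select all stages together by solving
$$
\min_{\|y_1\|,\dots,\|y_T\|\le2p}\ \sum_{t=1}^T\Big(\operatorname{dist}^2\big((\mathcal Ly)_t,\,2\mathcal D\big)+\mu^2\|y_t\|^2\Big).\tag{9}
$$

> **Algorithm 1: Joint cost identification**
>
> **Input:** an affine policy $\pi$ and parameters satisfying (6).
>
> 1. Replace each $\pi_t$ by $\pi_t/\max\{1,\|\pi_t\|/\beta\}$.
> 2. For each player, solve (9) and set $z_t=\Pi_ty_t$.
> 3. For each player, return $z_t$ and $\theta_t=\operatorname{Proj}_{\mathcal C}(z_t-S_{t+1}z_{t+1})$ for $t\in[T]$.

The objective in (9) is strongly convex, so the output is unique. Its condition number is at most $1+4\kappa^4$, because $\|\mathcal L\|\le2b$ (Appendix B). A projected gradient step takes time linear in $T$.

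Although (9) is regularized and only penalizes the constraints, it solves Problem 1 exactly.

**Proposition 2.** *For a game in $\mathcal G(\beta,p,\gamma)$ and input $\pi^*$, the solution of (9) satisfies*
$$
\operatorname{dist}\big((\mathcal Ly)_t,2\mathcal D\big)\le\tau/2\qquad\text{for all }t\in[T].
$$
*The projection in step 3 has no effect, and the returned costs are admissible and consistent with $\pi^*$.*

The proof is in Appendix B. Doubling the true costs preserves the equilibrium and gives a point with zero penalty. Comparing objective values with this point would only bound the violation by $2p\mu\sqrt T$. A weighted comparison removes the factor $\sqrt T$, and (2) absorbs what remains.

## III. Horizon-free Finite-sample Cost Identification Error Bound

We now observe $n$ independent demonstrations of $\pi^*$. As in [9], each contains the exact states and the noisy joint inputs
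$$
u_t^{\rm obs}=-\pi_t^*\bar x_{t-1}+\nu_t,\qquad t\in[T].\tag{10}
$$

**Problem 2.** From these demonstrations, estimate admissible costs that are consistent with $\pi^*$.

We estimate the policy by regression and pass the estimate to Algorithm 1. Section III-A bounds the regression error, and Section III-B bounds its effect on the costs.

### A. Policy estimation error bound

**Assumption 1.** For some $\lambda,\sigma>0$ and every $t$, we have $\mathbb E[\bar x_{t-1}\bar x_{t-1}^\top]\succeq\lambda I$. The noise $\nu_t$ is independent of the states and satisfies $\mathbb E e^{v^\top\nu_t}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

The sample size in [9, Lemma 1] depends on excitation in the same way, through the smallest eigenvalue of the Gram matrix. We allow the noise to be correlated across stages and players.

Let $\widehat\pi_t$ be the minimum-norm least-squares estimate in (10), and put
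$$
d=n_x+1+Nn_u,\qquad V=\beta^2+\sigma^2/\lambda.
$$

**Lemma 1.** *There is an absolute constant $c_0$ such that, under Assumption 1, the truncated error $\eta_t=2\min\{\beta,\|\widehat\pi_t-\pi_t^*\|\}$ satisfies*
$$
\mathbb P\big(\eta_t^2>c_0V(d+q)/n\big)\le e^{-q}\qquad\text{for all }t\in[T],\ n\ge1,\ q>0.\tag{11}
$$

This standard regression estimate is proved in Appendix C.

### B. Cost identification error bound

The following lemma, proved in Appendix B, shows that a policy error has a geometrically decaying effect on distant stages. The two policies need not be close, and neither has to be an equilibrium.

**Lemma 2.** *Let $(z,\theta)$ and $(z',\theta')$ be the outputs of Algorithm 1 on any affine policies $\pi$ and $\pi'$. Fix $t\in[T]$, and set $w_s=(1+\kappa^{-2})^{-|s-t|}$ and $\eta_s=2\min\{\beta,\|\pi_s-\pi_s'\|\}$. Then, for every player,*
$$
\max\{\|\theta_t-\theta_t'\|,\|z_t-z_t'\|\}\le L\left(\frac{\sum_{s=1}^Tw_s\eta_s^2}{\sum_{s=1}^Tw_s}\right)^{1/2}.\tag{12}
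$$

We can now state the main result. Define
$$
n(\epsilon,\delta)=c_0V\,\frac{d+2\log(2/\delta)}{\epsilon^2}.\tag{13}
$$

**Theorem 1.** *Let Assumption 1 and (6) hold. Let $(z,\theta)$ and $(\widehat z,\widehat\theta)$ be the outputs of Algorithm 1 on $\pi^*$ and $\widehat\pi$.*

*(a) For every horizon $T$, every $\epsilon>0$ and $\delta\in(0,1)$, and every $n\ge n(\epsilon,\delta)$,*
$$
\mathbb P\Big(\|\widehat\theta_t^i-\theta_t^i\|\le L\epsilon\ \text{ and }\ \|\widehat z_t^i-z_t^i\|\le L\epsilon\ \text{ for all }i\in[N]\Big)\ge1-\delta\qquad\forall t\in[T].\tag{14}
$$

*(b) If the game belongs to $\mathcal G(\beta,p,\gamma)$, then $\theta$ is admissible, and $\pi^*$ is a feedback Nash equilibrium of the game with costs $\theta$.*

As in [9], the target $\theta$ is one of many costs that generate $\pi^*$, since the true cost is not identifiable. Part (a) holds for any tuning that satisfies (6). Part (b) requires the tuning to be conservative enough for the game.

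For fixed $n$ and very large $T$, the policy may be estimated badly at some stages. Inequality (14) still holds, because (12) involves a local average of the errors instead of their maximum. By a union bound, accuracy on a whole set $\mathcal T$ of stages requires only $n(\epsilon,\delta/|\mathcal T|)$ demonstrations.

*Proof.* Part (b) is Proposition 2. For (a), take $\eta_s$ from Lemma 1 and set $Z_s=n\eta_s^2/(c_0V)-d$. By (11), $\mathbb P(Z_s>q)\le e^{-q}$ for all $q>0$, so $\mathbb Ee^{Z_s/2}\le2$.

Let $\bar Z=\sum_sw_sZ_s/\sum_sw_s$. Convexity of the exponential gives $\mathbb Ee^{\bar Z/2}\le2$, whatever the dependence between stages. By Markov's inequality, $\bar Z\le2\log(2/\delta)$ with probability at least $1-\delta$. On this event,
$$
\frac{\sum_sw_s\eta_s^2}{\sum_sw_s}=\frac{c_0V(d+\bar Z)}{n}\le\epsilon^2.
$$
The event is the same for all players, and Lemma 2 yields (14). ∎

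### C. Recovery of the equilibrium policy

Solving the coupled Riccati equations can amplify small cost errors. The bound in [10, Lemma 1], which allows arbitrary cost perturbations and unbounded value functions, grows exponentially in $(T-t)^2$. On $\mathcal G(\beta,p,\gamma)$, a stagewise correction avoids this growth.

At each stage, let $\widetilde\pi_t$ solve the equations $M_t^i(\widetilde\pi_t)\widehat z_t^i=0$, $i\in[N]$, which form a square linear system. Then set
$$
\widetilde\theta_t^i=\widehat z_t^i-S_{t+1}^i(\widetilde\pi_{t+1})\widehat z_{t+1}^i.
$$

**Corollary 1.** *In the setting of Theorem 1(b), suppose that each $A_t$ is invertible with $\|A_t^{-1}\|\le\beta$. There is a constant $C_1$, depending only on $N$, $\beta$ and $p/\tau$, with the following property. If $L\epsilon\le\tau/C_1$ and $n\ge n(\epsilon,\delta/T)$, then with probability at least $1-\delta$ the costs $\widetilde\theta$ are well defined and admissible, their unique feedback Nash equilibrium is $\widetilde\pi$, and*
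$$
\max_{t,i}\|\widetilde\theta_t^i-\theta_t^i\|\le C_1L\epsilon,\qquad\max_t\|\widetilde\pi_t-\pi_t^*\|\le C_1L\epsilon/\tau.
$$

The proof is in Appendix D.

## IV. Case Studies

We use explicit games to show that the sample size in Theorem 1 is necessary (Section IV-A) and that a backward recursion cannot achieve it (Section IV-B). One player and two states suffice. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. Since scaling the costs preserves the policy, we may fix the value of $\tau$ in each proof.

In the statistical arguments, $x_0$, $\omega_t$ and $\nu_t$ are independent standard Gaussian vectors, and $\|B_t\|\le1$. Suppose two policies differ only at stage $t$, by a matrix $\Delta$, and let $\mathbb P,\mathbb P'$ be the laws of the data. If an event has $\mathbb P'$-probability at least $3/4$ and $\mathbb P$-probability at most $\delta'\le1/4$, then
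$$
n\|\Delta\|^2\,\mathbb E'\|\bar x_{t-1}\|^2\ \ge\ \mathrm{KL}(\mathbb P'\|\mathbb P)\ \ge\ \tfrac34\log\tfrac1{\delta'}-\log2\ \ge\ \tfrac14\log\tfrac1{\delta'}.\tag{15}
$$
The first inequality is the chain rule, since only the conditional mean of $(u_t^{\rm obs},x_t)$ changes. The second is data processing.

### A. Nearly decoupled inputs

**Theorem 2.** *Take any of the three admissible sets, a nonempty $\mathcal T\subseteq[T]$, and $\gamma\le c$, $\epsilon\le c\tau$, $\delta\le1/4$. Consider the games in $\mathcal G(C,C\tau,\gamma)$ with $N=1$ and $n_x=n_u=2$ that satisfy Assumption 1 with $\sigma=1$ and $\lambda=c$. Suppose that on each of them, with probability at least $1-\delta$, an estimator is within $\epsilon$ of some admissible consistent cost at all stages in $\mathcal T$. Then*
$$
n\ge c\,\frac{\tau^2}{\gamma^2\epsilon^2}\log\frac{|\mathcal T|}{\delta}.
$$

On this class $L=\mathcal O(\tau/\gamma)$, so Theorem 1 attains the bound up to an absolute constant. In particular, the dependence on $\gamma$ cannot be removed by any estimator.

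*Proof.* Let $\tau=1/4$ and
$$
A_t=aI,\qquad B_t=B=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},
$$
so that $B=B^\top=B^{-1}$. For small $a,g>0$ and $\rho\ge0$, define
$$
G=\begin{bmatrix}2&g(1+\rho)\\g&1\end{bmatrix},\qquad R=\operatorname{diag}(1,1+\rho),
$$
$$
z(\rho)=(BRGB,\ Be_1,\ R),\qquad\pi(\rho)=(I+G)^{-1}[aGB\ \ e_1].
$$
The matrix $RG$ is symmetric. Direct substitution gives $F=aB(I+G)^{-1}B$ and $\pi(\rho)=[GB\ \ e_1]\bar F$. Hence, at this policy,
$$
M(P',\zeta',R')=\big(B[P'\ \ \zeta']-R'[GB\ \ e_1]\big)\bar F,\tag{16}
$$
and $Mz(\rho)=0$.

*Membership in the class.* Choose a small $\rho_t$ at each stage, use the policy $\pi(\rho_t)$, and define the costs from $z(\rho_t)$ by (4). At $g=\rho=0$,
$$
z=\left(\tfrac12\begin{bmatrix}3&1\\1&3\end{bmatrix},\ \tfrac1{\sqrt2}\mathbf 1,\ I\right),
$$
which lies in $2\mathcal C$ for all three sets. Also $\|S\|=\mathcal O(a)$, because $F$ and $K$ are $\mathcal O(a)$. Fix a sufficiently small absolute $a$. For small $g$ and $\rho_t$, the costs then lie in all three admissible sets, and the policy is optimal by Proposition 1.

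To bound the singular values, let $[Y\ \ y]\in\mathbb R^{2\times3}$ be arbitrary and put
$$
R'=\operatorname{diag}\big(0,\ ((YB)_{12}-(YB)_{21})/g\big),\qquad P'=B(R'G+YB)B,\qquad\zeta'=By.
$$
Then $P'$ is symmetric, and (16) equals $[Y\ \ y]\bar F$. Since $\bar F^{-1}$ is bounded, $M$ has a right inverse of norm at most $C_2/g$ for an absolute $C_2$. With $g=C_2\gamma$, the game belongs to $\mathcal G(C,C\tau,\gamma)$.

Moreover, $\|F\|\le1/2$, the offsets are bounded, and every state has covariance at least $I$. Thus $cI\preceq\mathbb E[\bar x_t\bar x_t^\top]\preceq CI$ for all $t$.

*Testing.* Game $0$ has $\rho_t=0$ at all stages. For $k\in\mathcal T$, game $k$ has $\rho_k=3\epsilon/\tau$ and all other $\rho_t$ equal to zero. By (16), a consistent cost makes $R_t'G$ symmetric, which means
$$
(R_t')_{22}-(R_t')_{11}=\rho_t(R_t')_{11}.
$$
For an admissible consistent cost, this difference at stage $k$ is at least $3\epsilon$ in game $k$ and zero in the other games. Since $3/\sqrt2>2$, the success events $E_k$ of the different games are disjoint.

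As $\mathbb P_0(E_0)\ge1-\delta$, some $k\in\mathcal T$ has $\mathbb P_0(E_k)\le\delta/|\mathcal T|$. The policies of games $0$ and $k$ differ only at stage $k$, by $\mathcal O(g\rho_k)=\mathcal O(\gamma\epsilon/\tau)$. Inequality (15) completes the proof. ∎

### B. Backward recursions

A *backward rule* is a map from dynamics and policies to costs in which $\theta_t$ depends only on $(A_s,B_s,\pi_s)_{s\ge t}$. The algorithm of [9] is a backward rule for any fixed way of selecting a minimizer of its stage problem. A rule is *exact* on a class if, given $\pi^*$, it returns admissible consistent costs for every game in the class. By Proposition 2, Algorithm 1 is exact on $\mathcal G(\beta,p,\gamma)$.

**Theorem 3.** *Consider the games in $\mathcal G(C,C\tau,c)$ with $N=n_u=1$, $n_x=2$ and invertible closed loop.*

*(a) For $\mathcal C_{\rm ent}$ and $T=2$, no backward rule is exact on this class.*

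*(b) For $\mathcal C_{\rm def}$ and even $T$, fix any backward rule that is exact on this class, and let $\epsilon\le\tau/3$. Suppose an estimator is within $\epsilon$ of the rule's output $\theta_1$ on $\pi^*$ with probability at least $3/4$, for every game in the class that satisfies Assumption 1 with $\sigma=\lambda=1$. Then*
$$
n\ge c\,(1.28)^T\tau^2/\epsilon^2.
$$

A backward rule must commit to a value function before it sees which directions matter at earlier stages. In (a) this can make the remaining problem infeasible. In (b) it forces the rule to inflate the costs, and hence their absolute error, geometrically.

*Proof.* (a) For $j\in\{1,2\}$, take
$$
A_1=I,\quad B_1=e_j,\quad A_2=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad B_2=0.
$$
Let the true costs be $Q_t=\tau(I+\mathbf 1\mathbf 1^\top)$, $R_t=\tau$, $l_1=\tau\mathbf 1$ and $l_2=\tau(e_j+3e_{3-j})$. Both games belong to the class for suitable constants. We have $\pi_2^*=0$, and $\alpha_1^*=0$ because $e_j^\top(l_1+A_2l_2)=0$.

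By the last column of $M_1z_1=0$, every consistent cost satisfies
$$
(l_1)_j+2(l_2)_j-(l_2)_{3-j}=0.
$$
Admissibility then forces $(l_2)_{3-j}>(l_2)_j$. A backward rule returns the same $l_2$ for both values of $j$, so it fails on one game.

(b) Let $\tau=1/20$ and $v=(1,-1)^\top$. Choose $\rho\in[0,1]$, and an index $j_t\in\{1,2\}$ for each odd $t$. All policy offsets are zero, and the other data are as follows.

| Stage | $A_t$ | $B_t$ | $K_t$ |
|---|---|---|---|
| $t$ even | $\operatorname{diag}(\sqrt2,1)$ | $e_1$ | $e_1^\top/\sqrt2$ |
| $t\ge3$ odd | $\frac45e_{j_t}\mathbf 1^\top+\frac1{10}e_{3-j_t}v^\top$ | $0$ | $0$ |
| $t=1$ | $I$ | $e_{j_1}$ | $e_{j_1}^\top/(2+\rho)$ |

Every $F_t$ is invertible. The first two columns of $M_tz_t=0$ have the following meaning.

- At even stages, $P_t$ is diagonal and $R_t=(P_t)_{11}$. The first component of $S_tz_t$ then equals $P_t$.
- At odd stages $t\ge3$, there is no restriction. The first component of $S_tz_t$ is $A_t^\top P_tA_t$.
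- At stage one, $P_1$ is diagonal and $R_1=(1+\rho)(P_1)_{j_1j_1}$.

*Membership in the class.* For odd $t$, let $D_t$ be diagonal with entry $1$ at position $j_t$ and entry $4$ at the other position. Set $P_{t+1}=D_t$, $P_t=D_t+\tau I$, and all $\zeta_s=0$. Take $R_s$ as prescribed above, and $R_s=1$ where it is free.

By (4), $Q_t=\tau I$ for odd $t$ and $Q_T=D_{T-1}$. For odd $t\ge3$, we have $\mathbf 1\mathbf 1^\top\preceq\frac54D_{t-2}$ and $\|A_t\|^2=1.28$, so
$$
Q_{t-1}=D_{t-2}-0.64\,\mathbf 1\mathbf 1^\top-0.04\,vv^\top-\tau A_t^\top A_t\succeq(0.2-0.08-0.064)I\succeq\tau I.
$$
These costs are admissible and consistent, and their value parameters are bounded. The singular value condition follows from (5), except at odd $t\ge3$, where $M_t=0$. Thus every choice of indices and of $\rho$ gives a game in the class. The states are centered with covariance at least $I$, so Assumption 1 holds with $\sigma=\lambda=1$.

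*Growth of the output.* From now on, let $Q_t,R_t,P_t$ refer to the costs returned by the rule. For $t=T-1,T-3,\dots,1$, choose $j_t$ to be the position of a largest diagonal entry of $P_{t+1}$. This is possible because $P_{t+1}$ depends only on stages after $t$.

By exactness, the matrices $P_s$ at even stages are diagonal, and $P_t\succeq P_{t+1}$ for odd $t$. For odd $t\ge3$, we have $A_t\mathbf 1=\frac85e_{j_t}$, and therefore
$$
\operatorname{tr}P_{t-1}=\mathbf 1^\top P_{t-1}\mathbf 1\ge(A_t\mathbf 1)^\top P_{t+1}(A_t\mathbf 1)=2.56\,(P_{t+1})_{j_tj_t}\ge1.28\operatorname{tr}P_{t+1}.
$$
Since $\operatorname{tr}P_T\ge2\tau$, it follows that $(P_1)_{j_1j_1}\ge m:=\tau(1.28)^{T/2-1}$.

*Testing.* Compare $\rho=0$ with $\rho=3\epsilon/m\le1$. The two games have the same dynamics, and the rule produces the same $P_2$ in both. In each game,
$$
R_1-(Q_1)_{j_1j_1}-(P_2)_{j_1j_1}=\rho\,(P_1)_{j_1j_1}.
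$$
This is zero in the first game and at least $3\epsilon$ in the second. The two outputs $\theta_1$ are thus at least $3\epsilon/\sqrt2>2\epsilon$ apart, so the success events are disjoint. The policies differ only at stage one, by at most $\rho/4$. Inequality (15) gives $n\ge c'm^2/\epsilon^2$ for an absolute $c'>0$, which is the claim. ∎

## V. Conclusion

For LQG games with admissible convex costs, bounded data and value functions, uniform one-stage conditioning and exciting states, a consistent cost can be estimated at any given stage from a number of demonstrations that does not depend on the horizon. No invertibility, active-set or rank assumption is needed. The sample size is optimal in the accuracy, the confidence, the conditioning and the number of stages requested. Backward recursions cannot give this guarantee under entrywise or definiteness constraints.

The constant $L$ is large, and we do not claim optimal dependence on $\beta$, $p/\tau$ or the dimensions. Structural equality constraints, such as diagonal or time-invariant state weights, are not covered by (2) and remain to be studied.

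## Appendix A: Proof of Proposition 1

Backward induction with (3) and (4) shows that, under $\pi$ and given $x_t$, the state cost at stage $t$ plus the expected cost of all later stages equals $x_t^\top P_tx_t+2\zeta_t^\top x_t$, up to a constant.

Suppose that $x_{t-1}=x$ and that player $i$ adds a vector $v$ to its input at stage $t$ only. Its remaining expected cost changes by
$$
2v^\top(M_tz_t)\bar x+v^\top(H_tz_t)v.
$$
Consistency makes this nonnegative for all $v$ and $x$, which forces $M_tz_t=0$. Conversely, if $M_tz_t=0$ and $H_tz_t\succ0$ at all stages, then $v=0$ is always the minimizer, and dynamic programming gives consistency. ∎

## Appendix B: Proofs of Proposition 2 and Lemma 2

We first bound the blocks of $\mathcal L$, and then derive a weighted inequality that is used in both proofs.

### 1) Operator bounds

Radial projection onto a ball is 2-Lipschitz in any normed space. After step 1 of Algorithm 1, the two policies at stage $s$ therefore have norm at most $\beta$ and differ by at most $\eta_s$. Hence $F_s$ and $\bar F_s$ have norm at most $2\beta^2$, and each changes by at most $\beta\eta_s$. Applying the Cauchy–Schwarz inequality to the two terms of each map in (3) gives
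$$
\begin{gathered}
\|M_s\|\le3\beta^3,\qquad\|S_s\|\le b,\qquad\|(z,H_sz)\|\le b\|z\|,\\
\|M_s-M_s'\|\le2\beta^2\eta_s,\qquad\|S_s-S_s'\|\le b\eta_s.
\end{gathered}\tag{17}
$$

Next let $f(x)=(\max\{0,1-x^2\})^2$, and write $f(x)=\int\varphi(k)e^{\mathrm ikx}dk$. This function has two square-integrable weak derivatives, with $\|f'\|_2^2=256/105$ and $\|f''\|_2^2=128/5$. Cauchy–Schwarz and Plancherel's identity give
$$
\left(\int|k\varphi(k)|\,dk\right)^2\le\int\frac{dk}{9+k^2}\cdot\frac{9\|f'\|_2^2+\|f''\|_2^2}{2\pi}<9.
$$
For symmetric $X,X'$, Duhamel's formula gives $\|e^{\mathrm ikX}-e^{\mathrm ikX'}\|\le|k|\|X-X'\|$. Thus $\|f(X)-f(X')\|\le3\|X-X'\|$.

The map $\Pi_s$ is the upper left block of $f(X)$ for
$$
X=\gamma^{-1}\begin{bmatrix}0&M_s^\top\\M_s&0\end{bmatrix}.
$$
Consequently $\|\Pi_s-\Pi_s'\|\le6\beta^2\eta_s/\gamma$.

Write $(\mathcal Ly)_s=U_sy_s-W_{s+1}y_{s+1}$, where $U_s=(\Pi_s,H_s\Pi_s)$ and $W_s=(S_s\Pi_s,0)$. The map $H_s$ does not depend on the policy, so
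$$
\|U_s\|,\|W_s\|\le b,\qquad\|U_s-U_s'\|,\|W_s-W_s'\|\le\xi_s:=7b\beta^2\eta_s/\gamma.\tag{18}
$$

### 2) Weighted optimality conditions

Let $\psi(v)=v-\operatorname{Proj}_{2\mathcal D}(v)$. This is the gradient of $\frac12\operatorname{dist}^2(v,2\mathcal D)$, and it is firmly nonexpansive:
$$
\langle\psi(v)-\psi(v'),v-v'\rangle\ge\|\psi(v)-\psi(v')\|^2.\tag{19}
$$
Let $y$ solve (9), and put $r_s=\psi((\mathcal Ly)_s)$. Since the feasible set is a product of balls, optimality holds separately at each stage:
$$
\big\langle(\mathcal L^\top r)_s+\mu^2y_s,\ y_s-y_s^\circ\big\rangle\le0\qquad\text{whenever }\|y_s^\circ\|\le2p.\tag{20}
$$
Here $(\mathcal L^\top r)_s=U_s^\top r_s-W_s^\top r_{s-1}$, with $r_0=0$.

Fix $t$, take the weights of Lemma 2, and write $\langle g,v\rangle_w=\sum_sw_s\langle g_s,v_s\rangle$, with norm $\|\cdot\|_w$. Since $\kappa\ge1$,
$$
w_t=1,\qquad w_s\le2w_{s+1},\qquad\sum_sw_s\le3\kappa^2,\qquad|w_s-w_{s+1}|\le\kappa^{-2}\sqrt{w_sw_{s+1}}.
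$$
For any sequences $g$ and $v$, it follows from (18) and $\mu=b/\kappa^2$ that
$$
\langle\mathcal L^\top g,v\rangle_w-\langle g,\mathcal Lv\rangle_w=\sum_{s<T}(w_s-w_{s+1})\langle g_s,W_{s+1}v_{s+1}\rangle\ge-\mu\|g\|_w\|v\|_w.\tag{21}
$$

### 3) Proof of Proposition 2

Step 1 leaves $\pi^*$ unchanged, and $\Pi_s$ is the projector onto $\ker M_s$. Let $y^\circ=2z^*$, which is feasible for (9). Proposition 1 gives $\Pi_sz_s^*=z_s^*$, so
$$
(\mathcal Ly^\circ)_s=2(\theta_s^*,H_sz_s^*).
$$
All $Q_s^*\succeq0$, so all $P_s^*\succeq0$ and $H_sz_s^*\succeq\tau I$. Hence $(\mathcal Ly^\circ)_s\in2\mathcal D$.

Put $v=y-y^\circ$. By (19), $\langle r,\mathcal Lv\rangle_w\ge\|r\|_w^2$. Set $E=\|r\|_w$, $D=\mu\|v\|_w$ and $Y=\mu\|y^\circ\|_w$. Summing (20) with the weights $w_s$ and using (21) gives
$$
E^2-ED+D^2-DY\le0.
$$
Therefore $E^2\le D(E+Y)-D^2\le(E+Y)^2/4$, and so $E\le Y$. This yields
$$
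\|r_t\|\le E\le Y\le2\sqrt3\,p\mu\kappa=\frac{2\sqrt3}{7}\tau<\frac\tau2.
$$
The stage $t$ was arbitrary. By (2), every $(\mathcal Ly)_t$ lies in $\mathcal D$. Thus the projection in step 3 has no effect, the $z_t$ are the value parameters of the returned cost, and $H_tz_t\succ0$. Since also $M_tz_t=M_t\Pi_ty_t=0$, Proposition 1 gives consistency. ∎

### 4) Proof of Lemma 2

Let $(y,r)$ and $(y',r')$ correspond to the two policies, and put $v=y-y'$ and $g=r-r'$.

By (6), $\operatorname{dist}(0,\mathcal D)\le\sqrt2\,p$, because $\tau\sqrt{n_u}\le\operatorname{dist}(0,\mathcal C)$. Hence $\|r_s'\|\le4bp+2\sqrt2\,p\le5bp$. From (18),
$$
a_1:=\|(\mathcal L-\mathcal L')y'\|_w\le5p\|\xi\|_w,\qquad a_2:=\|(\mathcal L-\mathcal L')^\top r'\|_w\le10bp\|\xi\|_w.
$$

Apply (20) to each solution with the other as the comparison point, add, and sum with the weights:
$$
\langle\mathcal L^\top g,v\rangle_w+\langle(\mathcal L-\mathcal L')^\top r',v\rangle_w+\mu^2\|v\|_w^2\le0.
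$$
Since $\mathcal Lv=(\mathcal Ly-\mathcal L'y')-(\mathcal L-\mathcal L')y'$, inequality (19) gives
$$
\langle g,\mathcal Lv\rangle_w\ge\|g\|_w^2-a_1\|g\|_w.
$$
With $E=\|g\|_w$ and $D=\mu\|v\|_w$, inequality (21) now yields
$$
E^2-ED+D^2\le a_1E+a_2D/\mu.
$$
The left side is at least $(E^2+D^2)/2$, and the right side is at most $(a_1+a_2/\mu)\sqrt{E^2+D^2}$. Thus $D\le2(a_1+a_2/\mu)\le30p\kappa^2\|\xi\|_w$, that is,
$$
b\|v\|_w\le30p\kappa^4\|\xi\|_w.
$$

Projection onto $\mathcal C$ is nonexpansive, so
$$
\|\theta_t-\theta_t'\|\le\|(\mathcal Ly-\mathcal L'y')_t\|\le(1+\sqrt2)\,b\|v\|_w+a_1\le78p\kappa^4\|\xi\|_w.
$$
The same bound holds for $\|z_t-z_t'\|\le\|v_t\|+2p\|\Pi_t-\Pi_t'\|\le\|v\|_w+2p\xi_t$.

Finally, $7bp=\tau\kappa$ gives $78p\kappa^4\|\xi\|_w=78\,\tau\beta^2\kappa^5\|\eta\|_w/\gamma$. Since $\sum_sw_s\le3\kappa^2$ and $78\sqrt3<140$, inequality (12) follows. ∎

## Appendix C: Proof of Lemma 1

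We use [17, Theorem 5.39]. If an $n\times k$ matrix has independent sub-Gaussian rows with second moment matrix $I$, then for every $v\ge0$ its smallest singular value is at least $\sqrt n-C\sqrt k-v$ with probability at least $1-2e^{-cv^2}$. The constants depend only on the sub-Gaussian norm of the rows.

Let $X$ have the $n$ samples of $\bar x_{t-1}^\top$ as its rows, and let $\Gamma=\mathbb E[\bar x_{t-1}\bar x_{t-1}^\top]$. Each unit projection of $\Gamma^{-1/2}\bar x_{t-1}$ is a possibly degenerate Gaussian variable with second moment one. The cited theorem therefore applies to $X\Gamma^{-1/2}$ with absolute constants. For a large absolute $c_1$ and $n\ge c_1(d+q)$, it gives
$$
\sigma_{\min}(X)\ge\sqrt{\lambda n}/2
$$
outside an event of probability at most $e^{-q}/2$.

Condition on such an $X$. Then $\widehat\pi_t-\pi_t^*=-\mathcal N(X^\dagger)^\top$, where the columns of $\mathcal N$ are the independent noise samples and $X^\dagger$ is the pseudoinverse. For unit vectors $a$ and $v$, the variable $a^\top(\widehat\pi_t-\pi_t^*)v$ is sub-Gaussian with variance proxy at most $4\sigma^2/(\lambda n)$.

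The two unit spheres have $1/4$-nets with at most $9^d$ pairs in total, and the operator norm is at most twice the largest absolute value over these pairs. Hence
$$
\mathbb P\big(\|\widehat\pi_t-\pi_t^*\|>\rho\mid X\big)\le2\cdot9^d\exp\!\big(-\lambda n\rho^2/(32\sigma^2)\big).
$$
For $\rho^2=c_0V(d+q)/(4n)$ and a large absolute $c_0$, this is at most $e^{-q}/2$. This proves (11) when $n\ge c_1(d+q)$.

If $n<c_1(d+q)$ and $c_0\ge4c_1$, the event in (11) is empty, since $\eta_t^2\le4\beta^2\le4V$. ∎

## Appendix D: Proof of Corollary 1

By (14) and a union bound, with probability at least $1-\delta$ we have $\|\widehat z_t^i-z_t^i\|\le L\epsilon$ for all $t$ and $i$. We work on this event. Constants in $\mathcal O(\cdot)$ depend only on $N$, $\beta$ and $p/\tau$.

Fix a stage and omit its index. From the parameters $z^i$, form $\mathbf R=\operatorname{diag}(R^1,\dots,R^N)$, the matrix $Y$ that stacks the $B^{i\top}P^i$, and the vector $y$ that stacks the $B^{i\top}\zeta^i$. For any policy $\pi$, the stack of the matrices $M^i(\pi)z^i$ equals
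$$
[YA\ \ y]-\Phi\pi,\qquad\Phi=\mathbf R+YB.
$$
This vanishes at $\pi^*$ by Proposition 2. Hence $\Phi K^*=YA$, and
$$
\Phi\,(I-K^*A^{-1}B)=\mathbf R.
$$
Since $\mathbf R\succeq\tau I$, the matrix $\Phi$ is invertible with $\|\Phi^{-1}\|\le2\beta^3/\tau$.

The matrix $\widehat\Phi$ formed from $\widehat z$ satisfies $\|\widehat\Phi-\Phi\|\le2\beta^2\sqrt N\,L\epsilon$. For large $C_1$, it is therefore invertible with $\|\widehat\Phi^{-1}\|\le4\beta^3/\tau$, so $\widetilde\pi$ is well defined. Moreover, $\widehat\Phi(\widetilde\pi-\pi^*)$ is the stack of the matrices $M^i(\pi^*)(\widehat z^i-z^i)$. By (17),
$$
\|\widetilde\pi-\pi^*\|\le12\beta^6\sqrt N\,L\epsilon/\tau.
$$

For large $C_1$, we thus have $\|\widetilde\pi_t\|\le2\beta$ at every stage. Apply (17) with $2\beta$ in place of $\beta$, and use $\|\widehat z_t^i\|\le2p$. This gives
$$
\big\|(\widetilde\theta_t^i,H_t^i\widehat z_t^i)-(\theta_t^i,H_t^iz_t^i)\big\|=\mathcal O(L\epsilon),
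$$
which is at most $\tau/2$ once $C_1$ is large enough. Proposition 2 and (2) show that $(\widetilde\theta_t^i,H_t^i\widehat z_t^i)\in\mathcal D$. The value parameters of $\widetilde\theta$ under $\widetilde\pi$ are $\widehat z$ by construction. Thus $\widetilde\theta$ is admissible, and $\widetilde\pi$ is a feedback Nash equilibrium by Proposition 1.

For uniqueness, suppose that a feedback Nash equilibrium agrees with $\widetilde\pi$ after stage $t$. At stage $t$ and any state, the players' first-order conditions form a linear system with the invertible matrix $\widehat\Phi_t$. The equilibrium therefore agrees with $\widetilde\pi$ at stage $t$ as well, and backward induction completes the proof. ∎
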